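# The Optimal Asymptotic Competitive Ratio of Dynamic Provisioning with Bin-Packing Workloads and Short Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic provisioning saves energy by powering down servers that the workload does not need. When a server hosts one job at a time, Lu and Chen showed that a look-ahead window of length $\Delta$, the switching cost divided by a server's power, suffices for optimal operation. They left open the bin-packing model, in which jobs of different sizes share servers. We study this model with identical servers, any number of resources, and lifetimes declared on arrival. Ratios are asymptotic: they allow a reserve of servers that does not grow with the load.

Give a job weight $1/g$ if $g$ copies of it fit on a server and $g+1$ do not. Let $\rho$ be the supremum of the weight that one server can hold. We give a deterministic algorithm with ratio arbitrarily close to $\rho$ for every positive window $W\ge\Delta$. Our main result is a matching lower bound. For every set of job sizes, the optimal ratio of randomized algorithms tends to $\rho$ as $\Gamma/W\to\infty$, where $\Gamma$ is the smaller of the longest lifetime and the migration price measured in server time.

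For arbitrary scalar sizes the limit is $1.691\ldots$. This closes the gap between $1.542$ and $1.691$ left by Buchbinder et al. for clairvoyant dynamic bin packing. For $d$ resources the limit is $d$ times this constant. When $W$ is large compared with $\Gamma+\Delta$, the optimal ratio tends to $1$.

## I. Introduction

An idle server draws much of its peak power, but turning it off and on again also has a cost. Dynamic provisioning balances these two costs as the workload changes. For divisible load and convex operating costs, Lin et al. [2] gave a 3-competitive algorithm. Albers and Quedenfeld [3] showed that the optimal deterministic and randomized ratios with integer server counts are 3 and 2.

Lu and Chen [1] asked how much a view of the future helps. For servers of constant power they identified a critical window $\Delta$. A window of length $\alpha\Delta$, with $\alpha\le1$, gives ratio $2-\alpha$ deterministically and $e/(e-1+\alpha)$ with randomization. A window longer than $\Delta$ adds nothing, and jobs never need to migrate.

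These results assume that load is fluid or that every job occupies a whole server. In a cloud, virtual machines of different shapes share servers and are expensive to move. Lu and Chen list bin-packing workloads as future work, and they ask for the best ratio achievable with partial knowledge of the future. This leads to two questions:

- What is the optimal competitive ratio when jobs of different sizes share servers?
- How long must the window be before it improves that ratio?

Without switching costs, migration or look-ahead, the problem is usage-time dynamic bin packing. Let $\mu$ be the ratio of the longest lifetime to the shortest. If lifetimes are unknown, the competitive ratio grows linearly in $\mu$ [4]. Ren and Tang [5] studied lifetimes declared on arrival, and Azar and Vainstein [6] proved that the strict ratio is then $\Theta(\sqrt{\log\mu})$.

Buchbinder et al. [7] showed that a large data center can do much better. Given the average load, their algorithm approaches the Harmonic constant $\Pi_\infty=1.691\ldots$, up to an additive term of lower order in the load. Their lower bound on this constant is $1.542$, inherited from classical online bin packing [8]. Classical instances cannot close the gap, because they admit ratio $1.579$ [9].

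We make the following contributions.

- We give a deterministic dispatching rule that never migrates and works for every set of job sizes. With a positive window $W\ge\Delta$, it yields asymptotic ratio $(1+\varepsilon)\rho$. For $0<W<\Delta$ this is multiplied by the ratios of [1].
- We prove that $\rho$ is optimal in the limit $\Gamma/W\to\infty$, for every set of job sizes and even for randomized algorithms. In this limit, no way of combining complementary jobs on a server improves the worst case.
- We show that the ratio tends to $1$ when $W$ is large compared with $\Gamma+\Delta$. We also find the limiting ratio when lifetimes are not declared.

The table summarizes the results for $W\ge\Delta$ and $W>0$. Here $\chi$ is the supremum of the number of jobs that fit on one server.

| Information | Limit | Optimal asymptotic ratio |
|---|---|---|
| Window only | $\Gamma/W\to\infty$ | $\chi$ |
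| Window and lifetimes | $\Gamma/W\to\infty$ | $\rho$ |
| Window and lifetimes | $(\Gamma+\Delta)/W\to0$ | $1$ |

Section II formulates the problem. Section III develops the offline tools, and Section IV presents the online results. Section V concludes. Proofs are in the Appendix.

## II. Problem Formulation

### A. Settings and Models

There is an unlimited supply of identical servers, each with capacity 1 in each of $d$ resources. A powered server costs $P>0$ per unit time. Turning a server on and later off costs $\beta\ge0$ in total and takes no time. As in [1], let $\Delta=\beta/P$.

Job sizes come from a nonempty *catalog* $\mathcal V\subseteq[0,1]^d\setminus\{0\}$, which may be infinite. A *configuration* is a finite multiset of sizes whose sum is at most 1 in every coordinate. Define

$$g(v)=\left\lfloor\frac1{\|v\|_\infty}\right\rfloor,\qquad w(v)=\frac1{g(v)},\qquad \rho=\sup_{\text{configurations }C}\ \sum_{v\in C}w(v).$$

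We call $w(v)$ the *weight* of a job of size $v$. Since $\|v\|_\infty\le w(v)\le2\|v\|_\infty$, any jobs of total weight at most 1 fit on one server, and $1\le\rho\le2d$.

An instance is a finite set of jobs in a horizon $[0,T]$ with $T\ge\Delta$. Job $j$ runs during $[s_j,e_j)$, and its *lifetime* $e_j-s_j$ is at most $D<\infty$. The *load* $a(t)$ is the total weight of the jobs running at time $t$.

A job must be placed on a powered server when it arrives. It may later be migrated at cost $M$ times its weight, where $M=\infty$ forbids migration. Put

$$\Gamma=\min\{D,\ M/P\}.$$

At time $t$, an online algorithm knows the size, arrival time and departure time of every job that arrives by time $t+W$. The window therefore shows individual jobs, whereas the window in [1] shows only their number.

### B. Problem Formulation

Let $x(t)$ be the number of powered servers. All servers start and end off, and the jobs on each server must always form a configuration. The cost of a schedule is

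$$P\int x(t)\,dt+\beta\cdot(\text{number of power-ups})+M\cdot(\text{total migrated weight}).$$

Let OPT be the infimum of the offline cost. An algorithm is *$c$-competitive with reserve $R$* if every instance satisfies

$$\mathbb E[\text{cost}]\le c\cdot\mathrm{OPT}+RPT. \tag{1}$$

The last term is the cost of running $R$ extra servers. The reserve may depend on the parameters of the model but not on the instance, so it becomes negligible as the average load grows.

The *optimal asymptotic ratio* $r^*$ is the infimum of the values $c$ that some randomized algorithm achieves with a finite reserve. Instances are fixed before the algorithm's random choices are made.

## III. Offline Structure and Offline Algorithm

### A. Weights and a Lower Bound on the Cost

Let $\Pi_\infty=1+\frac12+\frac16+\frac1{42}+\cdots$, where each denominator $y$ is followed by $y(y+1)$.

**Proposition 1.** If $d=1$ and all sizes are unit fractions, then $\rho=1$. If $\mathcal V=[0,1]^d\setminus\{0\}$, then $\rho=d\,\Pi_\infty$.

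*Proof:* See Appendix A.

For a nonnegative step function $y$ with bounded support, define

$$F(y)=P\int_{-\infty}^{\infty}\ \sup_{t-\Delta\le t'\le t}y(t')\,dt .$$

This functional is monotone, subadditive and positively homogeneous. It satisfies $F(y)\ge P\int y$ and $F(\mathbf 1_{[s,e)})=P(e-s+\Delta)$.

**Lemma 2.** Every schedule, with or without migration, costs at least $F(a)/\rho$.

*Proof:* See Appendix A.

### B. An Offline Dispatching Algorithm

Fix $0<\varepsilon\le1/2$ and let $q=\lceil2/\varepsilon\rceil$. For each $g<q$, the jobs of weight $1/g$ form a *uniform group*. All remaining jobs form the *small group*. Different groups never share a server.

A server is *busy* while it holds a running job, and $b(t)$ is the number of busy servers. The switching cost depends on the peaks of $b$, so we need a bound on $b(t)$ at every instant.

**Lemma 3.** There is a polynomial-time offline algorithm **A0** that assigns any set of jobs to servers, without migration, so that at every time $t$

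$$b(t)\le(1+O(\varepsilon))\,a(t)+O(\varepsilon^{-3}).$$

The constants are absolute.

*Proof:* See Appendix B.

Lemma 3 is a tool, and we have not optimized it. It is a variant of the boxing theorem of Buchsbaum et al. [10], in a form that does not depend on the smallest job size. Its proof also uses the covers of [7].

## IV. Online Dynamic Provisioning with Future Workload Information

### A. Dynamic Provisioning with a Short Window

Let $W>0$ and $D_0=\max\{W,\Delta\}/\varepsilon$. A job is *short* if its lifetime is at most $D_0$, and *long* otherwise. *Next Fit* adds jobs to one server while their total weight stays at most 1, and then starts another server.

---

**Online Algorithm A1**

**By the job-dispatching entity**, on virtual servers:

- At each time $\nu W$, $\nu=0,1,\dots$, apply A0 to the short jobs that arrive in $[\nu W,(\nu+1)W)$, using new virtual servers.
- A long job has *class* $i\ge0$ if its lifetime lies in $(2^iD_0,2^{i+1}D_0]$. Round its departure time up to a multiple of $\varepsilon2^iD_0$. Run a separate Next Fit for each combination of group, class and rounded departure time.

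**By the power controller:**

- Let $a^+(t)$ be the load computed with the rounded departure times. Set $U(t)=\lfloor(1+C\varepsilon)a^+(t)+R_0\rfloor$ if $a(t)>0$, and $U(t)=0$ otherwise. The constants $C$ and $R_0$ are given in Appendix C.
- Keep power level $k$ on whenever $U(t)\ge k$. In the gaps, apply the off-or-idle rule of [1] to each level.
- When a virtual server becomes busy, assign it an empty powered server.

---

**Theorem 4.** Let $W>0$, and put $\alpha=\min\{1,W/\Delta\}$, with $\alpha=1$ if $\Delta=0$. For every catalog, A1 is $(1+O(\varepsilon))\,c_\alpha\rho$-competitive with reserve

$$O\!\left(\varepsilon^{-2}\log(2+D/W)+\varepsilon^{-4}(1+\Delta/W)\right).$$

Here $c_\alpha=2-\alpha$ for the deterministic off-or-idle rule, and $c_\alpha=e/(e-1+\alpha)$ for the randomized one.

*Proof:* See Appendix C.

### B. Optimality of the Ratio

Algorithm A1 looks wasteful. Take the catalog $\{0.4,0.6\}$, for which $\rho=3/2$. Suppose that $N$ very long jobs of size $0.4$ arrive, followed by a steady population of $N$ shorter jobs of size $0.6$. The optimum pairs the two sizes on $N$ servers, while A1 uses $3N/2$ servers.

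A better algorithm would seem to leave room beside the long jobs. However, the adversary can renew the shorter jobs by sending several batches in quick succession, each lasting much longer than the one before. The reserved room cannot hold all of them, so some batch receives only a small share of it. The adversary stops after that batch. The earlier batches are decoys, which leave soon and cost the optimum almost nothing.

The algorithm has then paid for room that the surviving batch hardly uses. Knowing the lifetimes does not help, since it cannot tell which batch will be the last. Nesting this construction separates all the jobs of any configuration.

**Theorem 5.** Let $v_1,\dots,v_m$ be a configuration with total weight $\rho_0$ and least weight $w_0$. Let $n,\lambda\ge2$ be integers, and let $u>W\ge0$ with $u\ge\Delta$. If $\Gamma\ge2n\lambda^{mn}u/w_0$, then

$$r^*\ge\rho_0\left(1-\frac mn-\frac{7m}\lambda\right).$$

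If moreover $d=1$ and $n=4m$, then $r^*\ge\rho_0(1-7m/\lambda)$. Both bounds hold against an offline schedule that never migrates, on instances whose lifetimes are at least $u$.

*Proof:* See Appendix D.

**Corollary 6 (main result).** Fix any catalog. Let $W\ge\Delta$ and $W>0$, and put $z=\Gamma/W$. Then $r^*\le\rho$, and

$$r^*\to\rho\quad\text{as }z\to\infty .$$

For a finite catalog, $\rho-r^*=O(\log\log z/\log z)$. For a finite catalog with $d=1$, $\rho-r^*=O(z^{-c})$ for some $c>0$. The constants depend on the catalog.

*Proof:* See Appendix D.

**Remarks.** (i) The results include clairvoyant dynamic bin packing, where $W=\Delta=0$, $M=\infty$, and lifetimes lie in $[1,\mu]$. Apply Theorem 5 with $u=1$. For the upper bound, treat all jobs as long in A1 by taking $D_0=1/2$. The optimal asymptotic ratio tends to $d\,\Pi_\infty$ as $\mu\to\infty$.

(ii) The limiting lower bound survives if the algorithm is told the average load. It also allows any additive term sublinear in that load (Appendix D). It therefore applies to the average-load model of [7], and shows that the constant $\Pi_\infty$ obtained there cannot be improved.

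(iii) Whenever $\rho>1$, no window that depends only on $\Delta$ guarantees near-optimal operation. This differs from the one-job-per-server model of [1].

### C. Dynamic Provisioning with a Long Window

Once the window is long compared with $\Gamma+\Delta$, it suffices to optimize one randomly shifted block of time at once.

**Theorem 7.** For every catalog and every $W>0$,

$$r^*\le1+\frac{\rho\,\Gamma+\Delta}{W}.$$

No reserve is needed. The algorithm is randomized, and we do not claim that it runs in polynomial time.

*Proof:* See Appendix E.

Together with Corollary 6, this locates the scale of the critical window. If $\Gamma\ge\Delta$, the ratio moves from $\rho$ to $1$ as $W$ passes through the scale of $\Gamma$.

### D. Dynamic Provisioning without Declared Lifetimes

Suppose instead that the algorithm sees only the arrivals and departures that occur by time $t+W$. Let $\chi\in[1,\infty]$ be the supremum of the number of jobs in a configuration. The next statement extends the known bound for equal sizes [11].

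**Proposition 8.** Let $W\ge\Delta$ and $W>0$. Without declared lifetimes, the optimal asymptotic ratio is at most $\chi$, and it tends to $\chi$ as $\Gamma/W\to\infty$.

*Proof:* See Appendix F.

### E. Comparison with the Harmonic Algorithm

The weights and groups of A1 come from the Harmonic algorithm of Lee and Lee [12]. They were applied to jobs with lifetimes in [7], and classification by departure time appears in [5]. Theorem 4 adds switching costs and several resources, and it needs no lower bound on the lifetimes.

Lee and Lee proved that $\Pi_\infty$ is optimal among algorithms that keep a bounded number of bins open. Theorem 5 places no such restriction on the algorithm. The decoys instead fill the available room at the moment it is needed.

Releasing jobs in order of increasing lifetime is an idea of Azar and Vainstein [6]. Their lower bound concerns lightly loaded systems and is absorbed by a reserve. Ours persists at every load, because it uses whole batches as decoys and nests them across the sizes of a configuration.

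## V. Concluding Remarks

For identical servers and declared lifetimes, we have determined the optimal asymptotic ratio when the window is at least $\Delta$ but small compared with $\Gamma$. In that limit the ratio is the weight $\rho$ of the heaviest configuration. The result holds for every catalog, and the algorithm that attains it never migrates.

We have not determined the exact ratio when $W$ is comparable to $\Gamma$, or when $0<W<\Delta$. Our lower bound also does not cover algorithms that know the entire future load curve. Finding the optimal ratio under such a forecast is a natural next question.

## Appendix

### A. Proofs of Proposition 1 and Lemma 2

For unit fractions, weight equals size, so $\rho=1$. For $\mathcal V=(0,1]$ we use the following result from the analysis of Harmonic [12]: the supremum of $\sum_j1/\lfloor1/v_j\rfloor$, subject to $\sum_jv_j\le1$, is $\Pi_\infty$.

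In $d$ dimensions, assign each vector of a configuration to a coordinate where it is largest. The vectors assigned to one coordinate have total weight at most $\Pi_\infty$, so $\rho\le d\,\Pi_\infty$. Using axis-parallel vectors in all $d$ directions gives equality.

For Lemma 2, a server powered during $[s,e)$ costs $P(e-s)+\beta=F(\mathbf 1_{[s,e)})$. By subadditivity, the schedule costs at least $F(x)$. Each server holds weight at most $\rho$, so $x\ge a/\rho$. ∎

### B. Proof of Lemma 3

Consider one group, and use weights as sizes. Put $\kappa=1$ for a uniform group and $\kappa=1-2/q$ for the small group. Then $\kappa\ge1-\varepsilon\ge1/2$. Next Fit gives total weight at least $\kappa$ to every server except the last.

The *slack* at time $t$ is the sum of $(\kappa-\text{load})^+$ over the busy servers. Thus

$$\kappa\,b(t)\le a(t)+\text{slack}(t).$$

We treat time as the finite ordered set of arrival and departure times. Each job is then an interval of points.

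**Step 1: Witnesses.** Suppose every job of a set $J$ contains a point, its *witness*, at which the load of $J$ is at most $\theta$. Then the load of $J$ is at most $2\theta$ everywhere.

To see this, consider the jobs running at $t$. Those whose witness is at most $t$ all contain the latest such witness. The others all contain the earliest of their witnesses. Each of these two sets has weight at most $\theta$. The same argument works with strict inequalities.

**Step 2: Filling spare room.** A server *spans* an interval $I$ if one of its jobs contains $I$. For such a server $S$, let

$$f_S=(\kappa-\text{total weight of its jobs that meet }I)^+ .$$

Let $H(I)$ be the sum of $f_S$ over the spanning servers.

We claim that, given any jobs contained in $I$, we can add some of them to spanning servers with two guarantees. The slack increases nowhere. It falls by at least $(H(I)-1)/2$ at every point where a job is left over.

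For $\theta>0$, a *$\theta$-cover* of a set $J$ is an inclusion-minimal subset whose load is everywhere at least the minimum of $\theta$ and the load of $J$. It can be found by deleting jobs greedily. Let $\delta$ be the largest weight. By minimality, each job of the cover contains a point where the cover has load below $\theta+\delta$. By Step 1, the cover has load below $2\theta+2\delta$ everywhere. It has load at least $\theta$ wherever a job of $J$ is left over.

For the small group, give each server with $f_S>0$, in turn, an $(f_S/2)$-cover of the remaining jobs. This adds less than $f_S+2/q$ to its load, so it is feasible. Wherever a job is left over at the end, the slack has fallen by at least $H(I)/2$.

For a uniform group of weight $1/g$, the spanning servers have $gH(I)$ slots that are free throughout $I$. Pair up these slots, and give each pair in turn a $(1/g)$-cover of the remaining jobs. Each of the two sets in Step 1 contains at most one job, so at most two jobs of a cover overlap. The cover therefore fits in its two slots. Wherever a job is left over, the slack falls by at least $\lfloor gH(I)/2\rfloor/g\ge(H(I)-1)/2$.

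**Step 3: Jobs through a few cut points.** In Steps 3–5, assume that the load is at most $K$ everywhere, where $K\ge88^3$. Put $\tau=K^{2/3}$.

Suppose every job of a set contains one of at most $10K^{1/3}$ given cut points. We pack this set on new servers with slack at most $43\tau$.

Assign each job to the first cut point it contains. The jobs of one cut point have total weight at most $K$. Sort them by arrival and divide them into *strips*, closing a strip as soon as its weight reaches $\tau$. This gives at most $K/\tau+1$ strips per cut point. Within each strip, sort by departure and apply Next Fit.

A strip whose jobs have all arrived has slack at most 2. Indeed, only its last server and at most one partly departed server can contribute. The arrival ranges of different cut points are disjoint, so at most one strip has partly arrived at any time. That strip has weight below $\tau+1$, and hence slack at most $\tau+2$. The total slack is at most

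$$20K^{1/3}(K^{1/3}+1)+\tau+2\le43\tau .$$

**Step 4: Choosing cut points.** Call a pool of servers *settled* in $I$ if its slack is at most $H(I)+\tau$ throughout $I$, with $H(I)$ computed for that pool.

Suppose a pool has slack at most $88\tau\le K$. It then has at most $4K$ busy servers at any time. Suppose also that each of its jobs meeting $I$ contains the first or the last point of $I$. Call such a job *left* if it contains the first point, and *right* otherwise.

We place weighted marks in $I$:

- Mark the last point in $I$ of each left job, and the first point of each right job, with the job's weight.
- For each server with left jobs, put a mark of weight 1 at the last point of $I$ that they cover.
- For each server with right jobs, put a mark of weight 1 at the first point that they cover.

The marks weigh at most $2K+8K=10K$ in total. Sweep through $I$, cutting at a point whenever the weight accumulated since the previous cut, including that point, reaches $\tau$. If there is no cut, add an arbitrary one. This gives between 1 and $10K^{1/3}$ cut points.

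Let $I'$ be a maximal interval of $I$ without cut points. Its marks weigh less than $\tau$. Fix $t\in I'$. A server that is busy at $t$ but does not span $I'$ has a server mark in $I'$. A job that meets $I'$ but is not running at $t$ has its own mark in $I'$. Hence the slack at $t$ is at most $H(I')+\tau$, and the pool is settled in $I'$.

**Step 5: The stages of A0.** Maintain a set of cut points, initially empty, and two separate pools of servers. A *gap* is a maximal interval without cut points. The pools alternate between being *active* and *resting*.

At the start of each stage, the following invariants hold:

1. The dispatched jobs are exactly those that contain a cut point.
2. Both pools have slack at most $88\tau$.
3. The active pool is settled in every gap.

A stage treats each gap $I$ as follows.

- Choose new cut points in $I$ by applying Step 4 to the resting pool. Invariants 1 and 2 supply its hypotheses.
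- Take the jobs contained in $I$ that contain a new cut point. Add some of them to the active pool by Step 2.
- Pack the rest by Step 3, on new servers of the active pool.

Let $\sigma$ be the previous slack of the active pool at a point $t\in I$. If Step 3 receives no job running at $t$, the slack there does not increase. Otherwise, since $H(I)\ge\sigma-\tau$, the new slack is at most

$$\sigma-\frac{\sigma-\tau-1}{2}+43\tau\le44\tau+\frac{\tau+1}{2}+43\tau\le88\tau .$$

Operations in different gaps do not interfere. The resting pool has not changed and is settled in all the new gaps. Swapping the pools therefore restores the invariants.

Every stage adds a cut point, so all jobs are dispatched after polynomially many steps. The total slack is at most $176K^{2/3}$.

**Step 6: Removing the bound $K$.** Classify the jobs by the minimum load during their lifetimes. Level 0 has minimum at most 1, and level $i\ge1$ has minimum in $(2^{i-1},2^i]$. By Step 1, level $i$ has load at most $2^{i+1}$. Apply Step 5 to each level separately, with $K=\max\{2^{i+1},88^3\}$.

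A level $i\ge1$ has running jobs at $t$ only if $2^{i-1}<a(t)$. Summing over the levels gives slack

$$O\big((a(t)+1)^{2/3}\big)=O\big(\varepsilon a(t)+\varepsilon^{-2}\big).$$

Divide by $\kappa$ and sum over the $q=O(1/\varepsilon)$ groups. ∎

### C. Proof of Theorem 4

**Busy servers.** At any time, the running short jobs belong to at most $D_0/W+2$ blocks. By Lemma 3, they occupy at most $1+O(\varepsilon)$ times their load, plus $O(\varepsilon^{-4}(1+\Delta/W))$ servers.

Count each long job as present until its rounded departure time. At any time, the present jobs of one class have at most $2/\varepsilon+2$ distinct rounded departure times. There are $O(\log(2+D/W))$ classes and $q$ groups. In each Next Fit instance with present jobs, every server except the last holds present weight at least $1-\varepsilon$.

Consequently $b(t)\le U(t)$ for an absolute constant $C$ and some

$$R_0=O\big(\varepsilon^{-2}\log(2+D/W)+\varepsilon^{-4}(1+\Delta/W)\big).$$

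At least $U(t)$ servers are powered. If departures are processed first, then power changes, and then arrivals, only empty servers need to be turned off. An empty powered server is also available whenever one is required.

**The cost of the envelope.** A long job of lifetime $\ell$ is extended by at most $\varepsilon\ell$, and $\Delta\le\varepsilon\ell$. Subadditivity gives

$$F(a^+)\le F(a)+2\varepsilon P\int a\le(1+2\varepsilon)F(a).$$

Since $U$ vanishes outside $[0,T]$ and $T\ge\Delta$, Lemma 2 gives

$$F(U)\le(1+O(\varepsilon))\,\rho\,\mathrm{OPT}+2R_0PT. \tag{2}$$

**Power control.** At time $t$, the controller knows $U$ on $[t,t+W]$. A *gap* of level $k$ is a maximal interval on which $U<k$ and which follows an interval on which $U\ge k$. We include the final unbounded gap. Decomposing $F$ by levels gives

$$F(U)=P\sum_{k\ge1}\Big(|\{U\ge k\}|+\sum_{\text{gaps }I\text{ of level }k}\min\{|I|,\Delta\}\Big).$$

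Charge $\beta$ whenever a level is switched off. We use the following guarantee from [1, Theorem 7 and its proof]. With look-ahead $\alpha\Delta$, the off-or-idle rule pays at most $c_\alpha P\min\{|I|,\Delta\}$ in expectation in a gap $I$. For $\alpha=1$, it simply stays on exactly when $|I|\le\Delta$.

The expected cost is thus at most $c_\alpha F(U)$, and (2) completes the proof. ∎

### D. Proofs of Theorem 5 and Corollary 6

We first remove migration.

**Lemma 9.** Consider instances with lifetimes at most $D'$ and weights at least $w_0$, where $Mw_0\ge PD'+\beta$. On these instances, every online algorithm can be replaced by one that never migrates and costs no more.

*Proof:* Simulate the given algorithm. Represent each simulated server by a physical server, and send arriving jobs to the representative.

When the simulation migrates a job away from a server, retire that server's representative. The retired server accepts no more jobs and stays on until its current jobs finish. A newly powered server becomes the representative. This costs at most $PD'+\beta$, which is no more than the migration fee.

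The jobs on a representative always form a subset of the jobs on its simulated server. It therefore respects the capacity, and it can be switched off whenever the simulated server is. ∎

**Proof of Theorem 5.** All lifetimes below will be at most $D'=n\lambda^{mn}u$. The hypothesis gives $D\ge D'$ and $Mw_0\ge2PD'\ge PD'+\beta$. By Lemma 9, we may assume that the algorithm never migrates. We may also assume $\lambda>7m$, and $n>m$, since otherwise the bounds are trivial.

Write $w_i=w(v_i)$, and fix a large integer $N$. Measure time in slots of length $u$. Jobs arrive only at integer times. Since $u>W$, a placement does not depend on any later arrival.

*The instance.* For $1\le i\le m$ and $0\le j\le n$, let

$$\ell(i,j)=n\lambda^{(m-i)n+j}.$$

Thus $\ell(i,0)\ge n$, and $\ell(i,0)=\ell(i+1,n)$ for $i<m$. The horizon has $L=\lambda\,\ell(1,n)$ slots.

A *round of level $i$* starting at time $t$ has $n$ candidate batches. Candidate $j$ consists of $N$ jobs of size $v_i$, which arrive at time $t+j-1$ and depart at time $t+\ell(i,j)$.

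The round releases only candidates $1,\dots,J$, for an index $J$ chosen below. Candidate $J$ is *kept*, and the earlier candidates are *decoys*. The round occupies $[t,t+\ell(i,J))$. Its *core* is

$$[\,t+\ell(i,J-1),\ t+\ell(i,J)\,).$$

Throughout the core, the kept batch is running and the decoys have left.

Run rounds of level 1 back to back, as long as at least $\ell(1,n)$ slots of the horizon remain. Inside each core of level $i<m$, run rounds of level $i+1$ back to back, as long as at least $\ell(i+1,n)$ slots of that core remain.

*Choosing $J$.* We construct the instance in chronological order. Consider a round of level $i$. Call a server *old* if it holds a kept job of one of the $i-1$ enclosing rounds. These jobs have already arrived, and they outlast all $n$ candidates.

Suppose hypothetically that all $n$ candidates were released. Let $Y^{(j)}$ be the number of jobs of candidate $j$ that the algorithm would place on old servers. Choose $J$ to minimize $\mathbb E[Y^{(j)}]$.

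This choice depends on the algorithm but not on its random bits, so the instance is deterministic. Omitting the later candidates does not change the placement of candidates $1,\dots,J$.

Let $Q_i$ be the largest total weight of jobs of size $v_i$ that can be added to the old servers. In the hypothetical run, all $n$ candidates are present at time $t+n-1$. Hence $w_i\sum_jY^{(j)}\le Q_i$. Writing $Y_i=Y^{(J)}$, we obtain

$$w_i\,\mathbb E[Y_i]\le\frac{\mathbb E[Q_i]}{n}. \tag{3}$$

*Counting servers.* Fix a chain of nested rounds of levels $1,\dots,m$. Let $B_i$ be the number of servers that hold a kept job of levels $1,\dots,i$ in this chain, with $B_0=0$.

Call a server *new at level $i$* if it is counted by $B_i$ but not by $B_{i-1}$. The new servers hold $N-Y_i$ kept jobs of size $v_i$, with at most $g(v_i)$ on each. Therefore

$$B_i=B_{i-1}+w_i(N-Y_i)+Z_i,\qquad Z_i\ge0. \tag{4}$$

Here $Z_i$ is the sum of $1-c/g(v_i)$ over the new servers, where $c$ is the number of kept level-$i$ jobs on the server.

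Each old server can take weight at most 1 in jobs of size $v_i$, so $Q_i\le B_{i-1}$. By (3) and (4),

$$\mathbb E[B_i]\ge(1-1/n)\,\mathbb E[B_{i-1}]+w_iN.$$

It follows that

$$\mathbb E[B_m]\ge(1-m/n)\,\rho_0N. \tag{5}$$

*A sharper count for $d=1$.* Order the sizes so that $v_1\le\dots\le v_m$, and take $n=4m$. Consider a server that is old at level $i$. It was new at some level $k<i$, where it received $c$ kept jobs. Put $g=g(v_k)$, so that $v_k>1/(g+1)$.

If $c=g$, the server has no room for a job of size $v_i\ge v_k$. If $c<g$, its free capacity is at most

$$1-\frac{c}{g+1}\le2\left(1-\frac cg\right).$$

Weight is at most twice size, so $Q_i\le4\sum_{k<i}Z_k$. Summing (3) over $i$ gives

$$\sum_iw_i\,\mathbb E[Y_i]\le\frac{4m}{n}\sum_k\mathbb E[Z_k]=\sum_k\mathbb E[Z_k].$$

By (4),

$$\mathbb E[B_m]\ge\rho_0N. \tag{6}$$

*The online cost.* Rounds of level 1 cover at least a $1-1/\lambda$ fraction of the horizon. A core is a $1-1/\lambda$ fraction of its round. For $i<m$, the part of a level-$i$ core not covered by rounds of level $i+1$ is shorter than $\ell(i,0)\le\ell(i,J)/\lambda$.

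Cores of level $m$ therefore cover at least $(1-2m/\lambda)L$ slots. During each such core, the $B_m$ servers of its chain are busy. By (5),

$$\mathbb E[\text{cost}]\ge PuLN\rho_0\,(1-m/n)(1-2m/\lambda). \tag{7}$$

When (6) applies, the factor $1-m/n$ is omitted.

*The offline cost.* Keep $N$ servers on throughout the horizon, and give each of them one job from every kept batch. Rounds of the same level are disjoint. Each server thus holds a subset of $v_1,\dots,v_m$ at any time, which is feasible. Since $\beta\le Pu$, these servers cost at most $PuN(L+1)$.

Give every decoy job its own server. The decoys of one round cost at most

$$PuN\sum_{j<J}(\ell(i,j)+1)\le\frac{4PuN\,\ell(i,J)}{\lambda}.$$

The rounds of each level have total length at most $L$. Hence

$$\mathrm{OPT}\le PuLN\,(1+5m/\lambda), \tag{8}$$

and this schedule never migrates.

Substitute (7) and (8) into (1), and let $N\to\infty$. The horizon $T=uL$ is fixed, so the reserve becomes negligible, as does any additive term that is $o(N)$. We obtain

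$$c\ge\rho_0\,\frac{(1-m/n)(1-2m/\lambda)}{1+5m/\lambda}\ge\rho_0\left(1-\frac mn-\frac{7m}\lambda\right).$$

The term $m/n$ is absent when (6) applies. ∎

**Known average load.** The lifetimes of the jobs of any one level sum to between $(1-2m/\lambda)NL$ and $(1+2/\lambda)NL$ slots. In one extra slot after the horizon, release enough one-slot jobs to raise each of these sums to exactly $\lceil(1+2/\lambda)NL\rceil$.

The average load can then be announced in advance, and the argument for (7) is unchanged. The bound (8) grows by a factor $1+O(m^2/\lambda)$. This proves Remark (ii).

**Proof of Corollary 6.** Theorem 4 with $\alpha=1$ gives $r^*\le\rho$. For the lower bound, choose a configuration with $\rho_0$ arbitrarily close to $\rho$. A finite catalog has one with $\rho_0=\rho$. Put $u=2W$.

Let $n=\lambda$ be the largest integer with $4n^{mn+1}\le w_0z$. Then $n=\Theta(\log z/\log\log z)$, and Theorem 5 gives $r^*\ge\rho_0(1-8m/n)$.

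For $d=1$, take instead $n=4m$ and $\lambda=\lfloor(w_0z/(16m))^{1/(4m^2)}\rfloor$. ∎

### E. Proof of Theorem 7

Divide time into blocks of length $W$, with a uniformly random offset. Fix any offline schedule, with server count $x^*$ and cost $C^*$. If $p$ ranges over the starting times of the blocks, then

$$\mathbb E\sum_px^*(p)=\frac1W\int x^*\le\frac{C^*}{PW}. \tag{9}$$

We give two algorithms. Each solves one offline problem per block, arbitrarily close to optimally, on separate servers.

The first algorithm schedules the jobs that arrive in the block, all of which are known at its start. One feasible solution restricts the fixed schedule to these jobs and to the interval $[p,p+W+D)$. This requires at most $x^*(p)$ additional power-ups. Every instant lies in $1+D/W$ such intervals in expectation, and every migration is counted once. By (9), the expected total cost is at most $(1+(D+\Delta)/W)\,C^*$.

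The second algorithm applies when $M<\infty$. It cuts the jobs at the block boundaries, schedules the pieces within each block, and migrates all running jobs at every boundary. Restricting the fixed schedule to a block adds at most $\beta x^*(p)$ to its cost. The migrations at $p$ cost at most $Ma(p)\le M\rho\,x^*(p)$. By (9), the expected total cost is at most $(1+(\rho M/P+\Delta)/W)\,C^*$.

Use the better algorithm, and note that $\min\{D,\rho M/P\}\le\rho\,\Gamma$. ∎

### F. Proof of Proposition 8

For the upper bound, suppose $\chi<\infty$. Give every job its own server. Apply the power control of Appendix C to the number $y(t)$ of running jobs, which is visible in the window. This costs $F(y)$. Every schedule has $x\ge y/\chi$, so the argument of Lemma 2 gives $F(y)\le\chi\,\mathrm{OPT}$.

For the lower bound, it suffices to consider finite subcatalogs. We may thus assume that $v_1,\dots,v_\chi$ is a configuration of maximum cardinality. Let $w_0$ be its least weight, and put $D'=w_0\Gamma/2$. For large $\Gamma/W$, Lemma 9 lets us assume that the algorithm never migrates.

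Let $p$ be the reciprocal of a large integer. At time 0, release $N/p$ copies of each $v_i$. Independently, each job has lifetime $D'$ with probability $p$, and lifetime $2W$ otherwise. The two cases cannot be distinguished when the jobs are placed.

A server with $c\le\chi$ jobs receives a long job with probability at least $pc(1-p\chi)$. Hence

$$\mathbb E[\text{cost}]\ge PD'\chi N(1-p\chi).$$

Offline, pack the long and short jobs separately, using the configuration $v_1,\dots,v_\chi$. The number of long jobs of each size has mean $N$ and variance at most $N$. Therefore

$$\mathbb E[\mathrm{OPT}]\le P\,(N+\chi\sqrt N)(D'+\Delta)+P\,(N/p)(2W+\Delta).$$

Average (1) over these instances. Letting $N\to\infty$, then $\Gamma/W\to\infty$, and finally $p\to0$ gives the ratio $\chi$. ∎
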